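# Spontaneous Randomness of the Implicit Bias of Parameterized Linear Regression under Edge of Stability Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

The implicit bias of Gradient Descent (GD) from small initialization is usually described by a single point, such as the minimum $\ell_1$-norm interpolator. We prove that at the *Edge of Stability* (EoS) it can be a probability distribution. We run full-batch GD with constant step-size on the diagonal linear network $\beta=w_+^2-w_-^2$, start at $\alpha\xi$, and let $\alpha\to0$.

There is a data-independent set of normalized step-sizes, of positive Lebesgue measure, on which three things happen. For almost every dataset, the law of the outcome forgets the law of $\xi$ in total variation. In the one-sample model of Zhang and Karbasi (2024), in any dimension, the selected interpolator converges in law to a universal distribution with a density. With many samples, the outcome remains random on a set of datasets of positive measure. Thus an arbitrarily small uncertainty in a vanishing initialization produces a spread of solutions that does not vanish and does not depend on that uncertainty.

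We also treat the periodic step-sizes. For almost every normalized step-size below $3\sqrt3/2-1$, the generic one-sample model has a deterministic small-initialization limit exactly when the step-size is below the EoS threshold.

## 1 Introduction

An overparameterized model has many interpolators, and the theory of implicit bias asks which one the training algorithm returns. Diagonal linear networks give the cleanest answer. As the initialization scale $\alpha$ tends to zero, Gradient Flow selects the minimum $\ell_1$-norm interpolator (Woodworth et al., 2020).

Neural networks, however, are often trained with a step-size $\eta$ for which the sharpness exceeds $2/\eta$ (Cohen et al., 2021). Zhang and Karbasi (2024) showed that diagonal linear networks with quadratic loss can converge in this EoS regime. In their one-sample model, GD oscillates around the sparse solution for about $\log(1/\alpha)$ steps and then settles on a denser interpolator. Their experiments suggest that, for small $\alpha$, the resulting error depends on $\eta$ alone. The natural next question is which interpolator is selected as $\alpha\to0$.

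We show that in general no single interpolator is selected. The long oscillating phase is the cause. When it is chaotic, it erases the initialization and amplifies its fine digits, and GD returns a sample from a distribution fixed by the data and the step-size. In fluid dynamics, randomness that survives the removal of its source and has a universal law is called *spontaneous stochasticity* (Bernard et al., 1998).

### 1.1 Our contribution and relation to previous works

- **Forgetting.** For almost every dataset, of any size and dimension, and every chaotic normalized step-size, the law of the outcome is asymptotically the same for all initializations with a density (Theorem 1).
- **A universal law.** With one sample, the outcome converges in law to an absolutely continuous distribution on a segment of stable interpolators (Theorem 2).
- **A sharp threshold.** For periodic step-sizes the outcome keeps oscillating as $\alpha\to0$. The deterministic limit is therefore lost exactly at the EoS threshold (Theorem 3 and Corollary 1).
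- **Many samples.** For every $d>n\ge3$, the outcome is random on a set of datasets of positive measure (Theorem 4).

Zhang and Karbasi treat $d=2$ and normalized step-sizes up to about $1.12$. For larger ones they assume that the trajectory is not chaotic. Our range extends to about $1.598$, and we make no assumption on the trajectory.

### 1.2 Related works

**Edge of Stability.** Damian et al. (2023) explain EoS by self-stabilization, and MacDonald et al. (2025) prove local convergence rates near flat minima. The cubic map behind our analysis was studied as a model of GD by Chen et al. (2023) and Hofmann (2026).

The closest results on unpredictability are the following. Liang and Montúfar (2025) prove sensitive dependence of the selected minimizer in factorization problems near the boundary of the convergence region. Ly and Gong (2025) give evidence of riddled basins in neural networks. Neither concerns vanishing initialization or identifies a limit law. For non-Lipschitz differential equations, Drivas et al. (2024) showed that a chaotic attractor can select a unique law after a singularity. Our mechanism is akin to theirs.

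**Implicit bias of diagonal linear networks.** Pesme and Flammarion (2023) describe the small-initialization flow as a deterministic sequence of jumps between saddles. For large step-sizes, Even et al. (2023) and Sanyal et al. (2026) characterize the limit of GD through quantities accumulated along the trajectory. Matveev et al. (2025) describe a trade-off between norm and sharpness. Our results show that the dependence on the trajectory cannot in general be removed, even as $\alpha\to0$.

## 2 Preliminary and setup

**Notations.** Powers of vectors are coordinate-wise. "Almost every" refers to Lebesgue measure unless another measure is named. We write $\Rightarrow$ for convergence in law and $d_{\rm TV}$ for the total variation distance between laws.

### 2.1 Model and Algorithm

Let $X\in\mathbb R^{n\times d}$ have columns $X_j$, and let $y\in\mathbb R^n$. We run
$$w_{t+1}=w_t-\eta\nabla\mathcal L(w_t),\qquad \mathcal L(w)=\tfrac1{4n}\|X\beta_w-y\|^2,\qquad \beta_w=w_+^2-w_-^2,$$
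from $w_0=\alpha\xi$, where $\xi\in\mathbb R^{2d}$. The *outcome* $\beta_\infty(w_0)$ is $\lim_t\beta_{w_t}$ if this limit exists, and an isolated symbol $\dagger$ otherwise.

Put $c_j=\frac\eta n\langle X_j,y\rangle$ and $H=\frac\eta nX^\top X$. We assume that one feature is most correlated with $y$. After relabeling and a change of sign,
$$c:=c_1>|c_j|\qquad(j\ge2).\tag{1}$$
We call $c$ the *normalized step-size*. In the variables $u_{\pm j}=H_{11}w_{\pm,j}^2$, GD is the polynomial map
$$F(u)_j=u_j\,(1-g_j(u))^2,\qquad g_{\pm j}=\pm\big((H\beta)_j-c_j\big).\tag{2}$$

## 3 EoS under Small Initialization: The Reduced Dynamics

From a small initialization, $z=u_1$ grows first. While the other coordinates are negligible, it follows
$$f(z)=f_c(z)=z(1+c-z)^2,$$
whatever the data. On $[0,1+c]$ this map has maximum $M=4(1+c)^3/27$. We have $M<1+c$ exactly when
$$c<c_*:=\tfrac{3\sqrt3}2-1\approx1.598 .$$
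The fixed point $z=c$ loses stability at $c=1$, which is the EoS threshold. We distinguish two sets of step-sizes in $(1,c_*)$.

- The *periodic* set $\mathcal P$: $f_c$ has a hyperbolic attracting cycle in $(0,1+c)$.
- The *chaotic* set $\mathcal C$: $|(f_c^t)'(M)|$ grows exponentially in $t$ (the Collet–Eckmann condition), and $c$ is transcendental.

**Proposition 1.**

1. $\mathcal P\cup\mathcal C$ has full measure in $(1,c_*)$, $\mathcal P$ contains $(1,\sqrt5-1)$, and $\mathcal C$ has positive measure.
2. If $0<c<1$, the fixed point $c$ attracts $(0,1+c)$, uniformly on compact sets. If $c\in\mathcal P$, the cycle attracts almost every point of $(0,1+c)$.
3. If $c\in\mathcal C$, then $f$ has an ergodic invariant probability $\nu$ with a density in $L^p$ for some $p>1$, and $\chi:=\int\log|f'|\,d\nu>0$. Its support $I$ is a finite union of intervals. On $I$, periodic points are dense and $\nu$ is equivalent to Lebesgue measure. Almost every orbit in $(0,1+c)$ enters $I$.

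Appendix B derives this from known theorems on unimodal maps.

## 4 Theoretical Analysis: Bias as a Probability Law

We begin with general data.

**Theorem 1.** *Let $n\ge2$. Fix $\eta$ and linearly independent $X_1,y$ with $c\in\mathcal C$. For almost every $X_2,\dots,X_d$ satisfying (1), and any two random vectors $\xi,\xi'$ with densities on $\mathbb R^{2d}$,*
$$d_{\rm TV}\big(\beta_\infty(\alpha\xi),\ \beta_\infty(\alpha\xi')\big)\longrightarrow0\qquad(\alpha\to0).$$

For example, $\xi$ may be Gaussian and $\xi'$ uniform on a ball of radius $10^{-100}$ around $\mathbf 1$. Knowing $\xi$ to any fixed precision is asymptotically useless for predicting the outcome.

Theorem 1 does not say that the outcome is random. To identify its law we turn to one sample.

**Assumption 1.** There is one sample, with input $(1,x,x_3,\dots,x_d)$ and label $\mu>0$, so that $c=\mu\eta$. We have $0<x<\min\{1,1/c\}$ and $|x_j|<x$ for $j\ge3$.

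For $d=2$ this is the setting of Zhang and Karbasi. The sparse solution is $\beta^*=(\mu,0,\dots,0)$. For $c>1$, consider the segment
$$\mathcal I=\Big\{\beta^*+s\,(-x,1,0,\dots,0):\ \frac{\mu\eta-1}{\eta\,x(1-x)}<s<\frac\mu x\Big\}.$$
Its points are interpolators of sharpness below $2/\eta$ when $w_-=0$.

**Theorem 2.** *Suppose Assumption 1 and let $c\in\mathcal C$. For all but countably many $x$, there is a probability measure $\pi$ on $\mathcal I$, absolutely continuous with respect to length, such that for every random $\xi$ with a density,*
$$\big(\xi,\ \beta_\infty(\alpha\xi)\big)\ \Rightarrow\ \mathrm{Law}(\xi)\otimes\pi\qquad(\alpha\to0).$$

So GD converges with probability tending to one, and its limit is asymptotically independent of the only source of randomness in the problem. The error $\|\beta_\infty-\beta^*\|$ has a limit law with a density.

**Theorem 3.** *Suppose Assumption 1, and fix $\xi$ with nonzero entries, for instance $\xi=\mathbf 1$.*

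1. *If $c<1$, then $\beta_\infty(\alpha\xi)\to\beta^*$ as $\alpha\to0$.*
2. *If $c\in\mathcal P$, then for all but countably many $x$ there is an absolutely continuous probability $\pi$ on $\mathcal I$, independent of $\xi$, such that for all bounded continuous $\phi$,*
$$\frac1T\int_0^T\phi\big(\beta_\infty(e^{-s}\xi)\big)\,ds\longrightarrow\int\phi\,d\pi\qquad(T\to\infty).$$

**Corollary 1.** *Suppose Assumption 1 and let $\xi$ have a density. For almost every $c\in(0,c_*)$ and all but countably many $x$, $\beta_\infty(\alpha\xi)$ converges in probability as $\alpha\to0$ if and only if $c<1$.*

Part 1 of Theorem 3 is essentially Theorem 1 of Zhang and Karbasi. Part 2 covers the step-sizes of their Theorem 2, and shows that the error there has no limit as $\alpha\to0$.

Finally, the randomness is not special to one sample.

**Theorem 4.** *Let $d>n\ge3$, $\eta>0$, $c\in\mathcal C$ and $\epsilon>0$. Among datasets with normalized step-size $c$ there is a nonempty open set on which, almost everywhere, the following holds. The conclusion of Theorem 1 is true, and there is $r_0>0$ such that, for every $\xi$ with a density and all small $\alpha$,*
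$$\mathbb P\big(\beta_\infty(\alpha\xi)\text{ is an interpolator}\big)\ge1-\epsilon,\qquad \sup_{\beta}\ \mathbb P\big(\|\beta_\infty(\alpha\xi)-\beta\|<r_0\big)\le\epsilon .$$

These theorems are qualitative. They give no lower bound on the spread of the outcome, which may be very small when $c$ is close to $1$ and in the examples of Theorem 4.

## 5 Proof overview

### 5.1 A toy model

Let a walk start at $-L$, take positive steps, and stop when it first passes $0$. If the steps are constant, the overshoot is a periodic function of $L$ and has no limit. If the steps are i.i.d., integrable and non-lattice, the renewal theorem gives a limit law for the overshoot that does not depend on the starting point.

### 5.2 Proof Overview of Main Theorems

In GD the walk is the logarithm of a small coordinate, and $L=2\log(1/\alpha)$. Its steps are driven by the orbit of $f$, and the oscillating phase ends when this coordinate reaches constant size. Three difficulties separate GD from the toy model.

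First, the steps are deterministic. We show that weak limits of functions of the outcome are invariant under a skew product over $f$, and that such invariant functions are constant. This gives Theorem 1.

Second, the small coordinates perturb $z$, and chaos amplifies the perturbation, so GD need not stay close to the reduced orbit with the same start. We instead match orbits with the same *end point*. Backward in time they approach each other, and the matching nearly preserves volume. This gives Theorem 2.

Third, in the periodic case different overshoots might lead to the same interpolator. That would force an unstable curve of $F$ to coincide with a stable curve. We rule this out by continuing both curves into $\mathbb C^2$. This gives Theorem 3, and Theorem 4 combines all three steps.

## 6 Conclusion

Beyond the Edge of Stability, the small-initialization bias of a diagonal linear network can be a law on interpolators. In that case no rule based on the data and the step-size, such as minimizing a norm under a sharpness constraint, names the selected point exactly. It remains open to estimate the spread of $\pi$, to treat $c>c_*$, and to decide for which multi-sample datasets the laws in Theorem 1 converge.

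---

# Appendix: Proofs and Supplementary Materials

## A Proof of the Main Theorems

**The sketch and outline of the proof.** A.1 reduces GD to a skew product, and A.2 shows that this skew product forgets its start. A.3 follows GD to the end of the chaotic phase, and A.4 follows it to convergence. A.5 treats periodic phases, and A.6 constructs the multi-sample examples.

### A.1 Simplification of GD Dynamics and the Initial Phase

Indices run over $\pm1,\dots,\pm d$. Put $c_{-j}=-c_j$ and $\kappa_{\pm j}=\pm H_{j1}/H_{11}$. We assume $|c_j|\ne1$, which holds under Assumption 1 with $c\neq1$ and for almost every dataset. Define
$$A_j=2\log|1+c_j|,\qquad h_j=1-A_j/A_1,\qquad L=2\log(1/\alpha).$$
By (1), $h_j>0$ for $j\ne1$.

We use the coordinates $z=u_1$ and $\ell=(\log u_j)_{j\ne1}\in\mathbb R^m$, where $m=2d-1$. The *skew product* is
$$G(z,\ell)=(f(z),\ \ell+\varphi(z)),\qquad \varphi_j(z)=2\log|1+c_j-\kappa_jz|.$$
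Let $\Sigma$ be the finite set of zeros of $f'$ and singularities of $\varphi$. Write $\varphi^{(t)}=\sum_{i<t}\varphi\circ f^i$.

For a probability density $\rho(z,\ell)$, let $\rho_L(z,\ell)=\rho(z,\ell+Lh)$. An *observable* is a Borel function $\Phi$ of $u$ with values in $[0,1]$ and $\Phi\circ F=\Phi$. Every Borel function of the outcome with values in $[0,1]$ is an observable.

**Lemma 1.** *Let $\Phi_L$ be observables and $a_L$ numbers. Suppose $\int\Phi_L\rho_L-a_L\to0$ for every density $\rho$ on $(0,1+c)\times\mathbb R^m$. Then $\mathbb E\,\Phi_L(\alpha\xi)-a_L\to0$ for every $\xi$ with a density.*

*Proof.* In the coordinates $U=\log u$, near $u=0$, we have $F(U)=U+A+\mathcal E(U)$ with $|\mathcal E|+\|D\mathcal E\|\le C\max_je^{U_j}$. The initial point is $\Xi-L\mathbf 1$, where $\Xi$ has a fixed density. By approximation in $L^1$, we may take this density continuous and compactly supported.

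Let $t=\lfloor L/A_1\rfloor-k$ with $k$ large. By induction, $\max_jU_j\le C+sA_1-L$ at each time $s\le t$, so the errors sum to $O(e^{-kA_1})$. Hence
$$\Xi\mapsto F^t(\Xi-L\mathbf 1)-(tA-L\mathbf 1)$$
is $O(e^{-kA_1})$-close to the identity in $C^1$ on a ball containing the support. The law at time $t$ is therefore close in total variation to that of $\Xi+tA-L\mathbf 1$, with an error that tends to $0$ as $k\to\infty$, uniformly in $L$.

Now $tA-L\mathbf 1=-Lh+(t-L/A_1)A$, with $h_1=0$ and $t-L/A_1\in[-k-1,-k]$. So the latter law is $\rho_L$, with $\rho$ in an $L^1$-compact family of densities on $(0,1+c)\times\mathbb R^m$. The assumed convergence is uniform on such a family. ∎

**Lemma 2.** *If $\Phi_L$ are observables, every weak-$*$ limit point $\Psi$ of $\Phi_L(z,\ell-Lh)$ in $L^\infty((0,1+c)\times\mathbb R^m)$ satisfies $\Psi\circ G=\Psi$ almost everywhere. If $c\in\mathcal C$ and $\Psi$ is constant on $I\times\mathbb R^m$, then $\Psi$ is constant.*

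*Proof.* In the shifted coordinates, $F\to G$ in $C^1$ on compact sets avoiding $\Sigma\times\mathbb R^m$, and $G$ is a local diffeomorphism there. So $F_*\rho\to G_*\rho$ in $L^1$ for continuous $\rho$ supported in a small ball of that region. Passing to the limit in the invariance of $\Phi_L$ gives $\int\Psi\rho=\int(\Psi\circ G)\rho$.

The last claim holds because almost every orbit enters $I$, and $G$ pulls null sets back to null sets. ∎

The next inequality controls $u_{-1}$, whose factor $1-c+z$ can vanish on $I$.

**Lemma 3.** *For $1<c<c_*$ and $0<z<1+c$,*
$$(1-c+z)^2\max\{f(z),\tfrac12\}\le\max\{z,\tfrac12\},$$
*strictly if $z>c$. Hence $\varphi_{-1}$ has nonpositive mean under every invariant probability, and negative sum on every cycle of period at least two.*

*Proof.* Put $r=z-c$. We must bound $(1+r)^2/2$ and $z(1-r^2)^2$. If $r>0$, both are less than $z$, because $1+r<\min\{2,z\}$.

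Let $r\le0$. The first is at most $1/2$. The second is at most $z$ if $r^2\le2$. If $r^2>2$, then $z<0.19$ and $r^2-1<1.56$, so it is below $1/2$.

For the consequences, take logarithms and average. A cycle of period at least two contains a point above $c$, since $f(z)>z$ on $(0,c)$. ∎

### A.2 Proof of Theorem 1

Let $c\in\mathcal C$. Let $\hat\nu$ be the natural extension of $\nu$, an ergodic measure on backward orbits $\hat z=(z_k)_{k\ge0}$ with $f(z_{k+1})=z_k$.

Since $\nu$ has an $L^p$ density, $\log\operatorname{dist}(\cdot,\Sigma)$ is integrable. Fix $0<\varepsilon<\chi/4$. By Birkhoff's theorem, for $\hat\nu$-almost every $\hat z$ there is $K$ such that
$$\operatorname{dist}(z_k,\Sigma)\ge\frac{e^{-\varepsilon k}}K,\qquad |(f^{k-j})'(z_k)|\ge\frac{e^{\chi(k-j)/2-\varepsilon j}}K\qquad(0\le j\le k).\tag{3}$$

For a point $p$ of period $q$ whose orbit avoids $\Sigma$, put $v_p=\varphi^{(q)}(p)$. Call $\varphi$ *non-arithmetic* if, for every open interval $J\subset I$, the vectors $v_p$ with $p\in J$ generate a dense subgroup. This definition and the next lemma apply equally to a single coordinate of $\varphi$.

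The lemma is of Choquet–Deny type (compare Aaronson and Denker, 2002). It uses inverse branches as in Ledrappier (1981).

**Lemma 4.** *If $\varphi$ is non-arithmetic, every bounded $G$-invariant function $\Psi$ on $I\times\mathbb R^m$ is almost everywhere constant.*

*Proof.* Convolution in $\ell$ preserves invariance, so we may assume that $\Psi$ is uniformly Lipschitz in $\ell$.

Take $\hat z$ satisfying (3), and let $\phi_k$ be the branch of $f^{-k}$ sending $z_0$ to $z_k$. We have $|f''/f'|+|\varphi'|\le C/\operatorname{dist}(\cdot,\Sigma)$. By induction on $k$, all $\phi_k$ are defined on one small interval around $z_0$, and there
$$\tfrac12\le\phi_k'/\phi_k'(z_0)\le2,\qquad |\phi_k'|\le2Ke^{-\chi k/2},\qquad |(\varphi^{(k)}\circ\phi_k)'|\le CK^2 .$$
By countability, one interval $J\subset I$ and one $K$ serve a set of backward orbits of positive measure. By ergodicity, almost every $z\in I$ lies in $\phi_t(J)$, for such a branch $\phi_t$, for infinitely many $t$. We may also take $z$ to be a Lebesgue point of every $\Psi(\cdot,\ell)$.

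Let $p\in J$ have period $q$ and an orbit avoiding $\Sigma$. Let $J'\subset J$ be a small interval around $p$ that $f^q$ maps diffeomorphically into $J$. For $y\in J'$ and $y'=f^q(y)$, invariance gives
$$\Psi(\phi_ty,\ell)=\Psi\big(\phi_ty',\ \ell+\varphi^{(t)}(\phi_ty)-\varphi^{(t)}(\phi_ty')+\varphi^{(q)}(y)\big)=\Psi(\phi_ty',\ell+v_p)+O(|J'|),$$
uniformly in $t$. Average over $y\in J'$ and let $t\to\infty$. Bounded distortion and the Lebesgue point property give $\Psi(z,\ell)=\Psi(z,\ell+v_p)+O(|J'|)$.

Shrinking $J'$ shows that each $v_p$ is a period of $\Psi(z,\cdot)$. So $\Psi$ does not depend on $\ell$, and ergodicity of $\nu$ finishes the proof. ∎

**Lemma 5.** *Let $c\in\mathcal C$.*

1. *Under Assumption 1, $\varphi_2$ is non-arithmetic for all but countably many $x$.*
2. *The vector $\varphi$ is non-arithmetic for almost every $(c_j,\kappa_j)_{2\le j\le d}$.*

*Proof.* It suffices to treat one interval $J$ with rational endpoints. Infinitely many cycles of period at least two meet $J$ and avoid $c-1$ and the critical point. We use only these cycles.

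*Part 1.* Here $v_p(x)=2\sum_z\log(1-x(z-c))$, summed over the cycle. For two distinct cycles, the derivatives in $x$ are rational functions with different poles. So $v_p/v_{p'}$ is a nonconstant meromorphic function of $x\in(0,1)$. It is irrational outside a countable set.

*Part 2, the coordinate $-1$.* This coordinate has no free parameter, so we argue algebraically. Let $\Pi_p=\prod_z(1-c+z)$ over the cycle. By Lemma 3, $0<|\Pi_p|<1$. We claim that two of the numbers $\log|\Pi_p|$ are rationally independent.

Let $\mathcal O\subset\mathbb C$ be the ring of elements integral over $\overline{\mathbb Q}[c]$. It contains all periodic points, because $f$ is monic. We first show that $\Pi_p$ is not a unit of $\mathcal O$.

Since $c$ is transcendental, $c$ and the points of the cycle generate the function field of a projective curve over $\overline{\mathbb Q}$. Take a place over $c=\infty$, with non-archimedean absolute value $\|\cdot\|$. Any $z$ with $\|z\|>\|c\|$ escapes to infinity under $f$. If $\|1-c+z\|<1$, then $\|f(z)-4c\|<\|c\|$, so $\|f^2(z)\|=\|c\|^3$ and $z$ is not periodic. Thus every factor of $\Pi_p$ has absolute value at least $1$ at this place.

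If $\Pi_p$ were a unit, it would therefore have no zero on the curve. It would be constant, and every factor would have absolute value $1$ at our place. Then, in the residue field, $r=z-c$ satisfies $(1-r)^2=f(z)/z\equiv1$, so $1+r\equiv1$ or $3$. The constant $\Pi_p$ would equal $3^i$ with $i\ge0$. This contradicts $|\Pi_p|<1$.

Now suppose the claim fails. Then any two of the $\Pi_p$ have a common positive power, so a maximal ideal $\mathfrak p$ containing one contains all. Hence infinitely many periodic points are congruent to $c-1$ modulo $\mathfrak p$. Over the field $\mathcal O/\mathfrak p$, the multiplicity of $c-1$ as a root of $f^t(z)-z$ is then unbounded in $t$.

This is impossible in characteristic zero. Indeed, suppose the first iterate that fixes the point with multiplier $1$ is $\zeta+a\zeta^e+\cdots$ in a local coordinate, with $a\ne0$. All other such iterates have the form $\zeta+ia\zeta^e+\cdots$ with $i\ge1$ an integer, and so have the same multiplicity. The claim follows.

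*Part 2, the other coordinates.* Choose $m+1$ distinct cycles, including two given by the claim. Let $V$ be the $(m+1)\times m$ matrix with rows $v_p$. If its rows do not generate a dense subgroup, then $V\theta\in\mathbb Z^{m+1}$ for some $\theta\ne0$. So $\det[V,\mathbf k]=0$ for some nonzero integer vector $\mathbf k$.

Fix $\mathbf k$. It is linearly independent of the column indexed by $-1$, so the determinant is a nonzero polynomial in the other entries. These entries are $2\sum_z\log|1\pm(c_j-\kappa_jz)|$.

If the determinant vanished on a parameter set of positive measure, it would vanish on an open set and along all analytic continuations from it. The complex lines $1\pm(c_j-\kappa_jz)=0$ are distinct, and a loop around one of them adds $4\pi\sqrt{-1}$ to exactly one entry. The polynomial would then vanish on a product of infinite sets, a contradiction. A union over $\mathbf k$ completes the proof. ∎

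*Proof of Theorem 1.* Since $X_1$ and $y$ are linearly independent, the linear map $X_j\mapsto(c_j,\kappa_j)$ is onto. So Lemma 5 applies to almost every dataset.

Let $\Phi_L$ be any observables. By Lemmas 2 and 4, all weak-$*$ limit points of $\Phi_L(z,\ell-Lh)$ are constant. Thus $\int\Phi_L\rho_L-\int\Phi_L\rho'_L\to0$ for any two densities. By Lemma 1, and since the $\Phi_L$ were arbitrary,
$$\sup_\Phi\Big|\mathbb E\,\Phi(\alpha\xi)-\int\Phi\rho_L\Big|\to0\tag{4}$$
for every $\rho$ and every $\xi$ with a density. Apply (4) to $\xi$ and $\xi'$. ∎

### A.3 Phase Transition: Leaving the Chaotic Phase

Put $\lambda_j=\int\varphi_j\,d\nu$. Suppose that $u_2$ is the next coordinate to grow:
$$\lambda_2>0,\qquad \lambda_jh_2/\lambda_2<h_j\quad(j\ne1,2).\tag{5}$$

**Lemma 6.** *Let $c\in\mathcal C$ and assume (5). Let $\rho$ be a density on $I\times\mathbb R^m$, and let $p\sim\rho_L$. For $\delta>0$, let $T$ be the first time $t$ at which $\ell_2(G^tp)>\log\delta$.*

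1. *For fixed $\delta$, in probability, $T/L\to h_2/\lambda_2$ and $\max_{t\le T}|\ell_j(G^tp)+Lh_j-t\lambda_j|/L\to0$.*
2. *$\displaystyle\lim_{\delta\to0}\limsup_{L\to\infty}\ \sup_\Phi\big|\mathbb E\,\Phi(p)-\mathbb E\,\Phi(G^Tp)\big|=0$, where $\Phi$ ranges over observables.*
3. *If $\varphi_2$ is non-arithmetic, then $(z,\ell_2-\log\delta)$ at time $T$ converges in law as $L\to\infty$. The limit $\mathfrak e$ has a density in the plane and does not depend on $\rho$ or $\delta$.*

*Proof.* Part 1 is Birkhoff's theorem.

**Step 1: the stationary exit measure.** The invertible extension of $(z,\ell)\mapsto(f(z),\ell+\varphi_2(z))$ preserves $\hat\nu\otimes\mathrm{Leb}$. Along almost every orbit, $\ell$ runs from $-\infty$ to $+\infty$. So almost every orbit meets the first-passage set
$$E=\Big\{(\hat z,\ell):\ \ell>0,\quad \ell^{(k)}:=\ell-\sum_{i=1}^k\varphi_2(z_i)\le0\ \text{ for all }k\ge1\Big\}$$
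exactly once. On $E$ we have $\ell\le\sup_I\varphi_2$, so $E$ has finite positive measure. Let $\mathfrak m$ be the normalized restriction.

Translations of $\ell$ commute with the dynamics. They therefore induce an $\mathfrak m$-preserving flow on $E$, viewed as the space of orbits.

Give $p$ a past drawn from $\hat\nu$ conditionally on $z$, and project $(\hat z,\ell_2-\log\delta)$ along its orbit to $E$. The resulting laws are the images, under this flow, of one fixed law that is absolutely continuous with respect to $\mathfrak m$. They are thus absolutely continuous uniformly in $L$ and $\delta$. With probability tending to one as $L\to\infty$, the projection is the point reached at time $T$.

**Step 2: proof of part 3.** We adapt the proof of the renewal theorem in Feller (1971, Ch. XI). For a bounded continuous $\theta$, let $\Psi(z,\ell)$ be the value of $\theta$ at the first point of the forward orbit with $\ell>0$. This function is invariant on $\{\ell\le0\}$. So all weak-$*$ limit points of $\Psi(z,\ell-s)$, as $s\to\infty$, are invariant, and they are constant by Lemma 4.

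Let $\mathfrak e$ be the $(z_0,\ell)$-marginal of $\mathfrak m$, which has a density. Since the flow preserves $\mathfrak m$, we have $\int\Psi(z,\ell-s)\,d\mathfrak e=\int\theta\,d\mathfrak e$ for all $s\ge\sup_I\varphi_2$. This identifies the constant and proves part 3.

**Step 3: good orbits.** For part 2 we may assume that $\rho$ is continuous and compactly supported. By (5) and part 1, there is $\epsilon_0>0$ such that, with probability tending to one,
$$T\le2Lh_2/\lambda_2,\qquad \ell_j(G^tp)\le-\epsilon_0L\quad(j\ne1,2,\ t\le T).\tag{6}$$
Fix $0<\gamma<\min\{\chi,\lambda_2,\epsilon_0\lambda_2/h_2\}/4$, and take $\varepsilon=\gamma/10$ in (3).

Almost every point of $E$ satisfies, for some $K$, both (3) and
$$1/K\le\ell\le K,\qquad \ell^{(k)}\le\min\{-1/K,\ K-k\lambda_2/2\}\quad(k\ge1).\tag{7}$$
Write $p_k=G^{T-k}p$, with first coordinate $z_k$. Let $\mathcal G$ be the set of $p$ for which (6) holds and this backward orbit satisfies (3) and (7) for $k\le T$.

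Given $\epsilon>0$, Step 1 provides $K$, independent of $\delta$, with $\mathbb P(\mathcal G)\ge1-\epsilon$ for large $L$. Let $s_k$ be the value of $\sum_{j\ne1}u_j$ at $p_k$. On $\mathcal G$, for large $L$,
$$s_k\le C\delta e^{-2\gamma k}.$$
From now on, constants may depend on $K$, but not on $\delta$ or $L$.

**Step 4: backward shadowing.** For $p\in\mathcal G$ and small $\delta$, we construct points $\tilde p_k$ with $\tilde p_0=p_0$ and $F(\tilde p_k)=\tilde p_{k-1}$. Let $e_k=|z(\tilde p_k)-z_k|$ and $D_k=Ke^{\varepsilon k}$. We show by induction that
$$e_k\le\delta^{2/3}e^{-\gamma k},\qquad \|\ell(\tilde p_k)-\ell(p_k)\|_\infty\le\delta^{1/2}.\tag{8}$$

Consider the box around $p_k$ of radius $1/(4D_k)$ in $z$ and radius $1$ in $\ell$. On it, $F-G=O(D_ks_k)$, its derivative is $O(D_k^2s_k)$, and its $z$-component is $O(s_k)$. We have $DG=O(D_k)$. The first and second derivatives of the local inverse $G^{-1}$ depend only on $z$, and are $O(D_k^2)$ and $O(D_k^4)$. Hence $G^{-1}\circ F$ is $O(D_k^5s_k)$-close to the identity in $C^1$ on the box.

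By (8) at step $k-1$, the point $G^{-1}\tilde p_{k-1}$ lies in the middle half of the box. So $\tilde p_k$ exists and is unique in the box. Taylor expansion gives
$$e_k\le\frac{e_{k-1}}{|f'(z_k)|}+CD_k^5\,(s_k+e_{k-1}^2).$$
Iterating and using (3),
$$e_k\le C\delta\sum_{j\le k}e^{-2\gamma(k-j)}e^{6\varepsilon j}e^{-2\gamma j}\le C\delta e^{-\gamma k}.$$
The error in $\ell$ is at most $C\sum_jD_j^5(e_j+s_j)=O(\delta)$. This proves (8) for small $\delta$. The same estimates give
$$\prod_{k=1}^T\frac{\det DF(\tilde p_k)}{\det DG(p_k)}=\prod_{k=1}^T\Big(1+O\big(D_k^5(s_k+e_{k-1})\big)\Big)=1+O(\delta).\tag{9}$$

**Step 5: change of variables.** Let $\Omega(p)=\tilde p_T$, so that $F^T(\Omega p)=G^Tp$.

The map $\Omega$ is injective on $\mathcal G$. Indeed, by (7) and (8), $T$ is the first time the $F$-orbit of $\Omega p$ has $u_2>\delta$. So $\Omega p$ determines $T$ and $G^Tp$. By (3) and (8), it also determines on which side of the critical point each $z_k$ lies. These data determine $p$.

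On each of countably many Borel pieces of $\mathcal G$, $\Omega$ is the restriction of a local diffeomorphism $F^{-T}\circ G^T$. By (8) and (9), it moves points by $O(\delta^{1/2})$ and has Jacobian $1+O(\delta)$. Since $\Phi(G^Tp)=\Phi(\Omega p)$ and $\rho$ is uniformly continuous,
$$\int_{\mathcal G}\Phi(G^Tp)\,\rho_L(p)\,dp=\int_{\Omega(\mathcal G)}\Phi\,\rho_L+o_\delta(1),$$
uniformly in $\Phi$ and in large $L$. Taking $\Phi\equiv1$ shows that $\Omega(\mathcal G)$ has probability at least $1-\epsilon-o_\delta(1)$. The two expectations in part 2 thus differ by at most $2\epsilon+o_\delta(1)$. ∎

### A.4 Proof of Theorem 2

**Strict stability.** For any data, the residual $\mathbf r=X\beta-y$ satisfies $\mathbf r(F(u))=\mathcal M(u)\mathbf r(u)$ for a polynomial matrix $\mathcal M$. Locally, $F(u)-u=O(\|\mathbf r\|)$. Call a zero of $\mathbf r$ *strictly stable* if $\mathcal M$ has spectral radius below $1$ there.

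On a small complex neighborhood of such a point, $\mathbf r$ contracts in a suitable norm, so the iterates converge uniformly. Hence the set $\mathcal B$ of points converging to strictly stable zeros is open. On it, the outcome is analytic in $u$ and jointly continuous in $u$ and the data.

**The convergence phase.** Now suppose Assumption 1 and $1<c<c_*$. On the invariant plane of $(a,b)=(u_1,u_2)$, GD reads
$$a'=a(1-r)^2,\qquad b'=b(1-xr)^2,\qquad r=a+xb-c.\tag{10}$$
Expanding gives
$$r'=-Nr,\qquad N=2(a+x^2b)-1-r(a+x^3b).$$
The strictly stable zeros with $a,b>0$ correspond to $\mathcal I$. Fix $M'\in(M,1+c)$, and let $\Delta=\{a,b>0,\ a+xb\le M'\}$.

**Lemma 7.** *$\Delta$ is invariant. Every orbit in $\Delta$ either reaches $r=0$ in finite time or converges to a point of $\mathcal I$. Any absolutely continuous law on $\Delta$ yields an outcome law that is absolutely continuous on $\mathcal I$.*

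*Proof.* Let $v=a+xb$. If $r\le0$, then $v\le v'\le f(v)\le M$. If $r>0$, then $c(1+c-M')^2\le v'\le v$. So $\Delta$ is invariant, and $v$ stays away from $0$ along each orbit.

The function $W=\log b-x\log a$ increases at each step by
$$\tau(r)=2\log(1-xr)-2x\log(1-r),\qquad \tau'(r)=\frac{2x(1-x)\,r}{(1-r)(1-xr)} .$$
Thus $\tau(r)$ is comparable to $r^2$ on $\Delta$.

Suppose $W_t\to\infty$. Then $a_t\to0$, and $xv_{t+1}=f_{cx}(xv_t)+o(1)$ with $cx<1$. By Proposition 1, $r_t\to0$. So $N_t\to2cx-1\in(-1,1)$, $r_t$ decays geometrically, and $W_t$ is bounded. This is a contradiction.

Hence $W_t\uparrow W_\infty<\infty$ and $\sum r_t^2<\infty$. Since $(r,W)$ are coordinates on the open quadrant, the orbit converges to an interior fixed point. Also $\sum r_t$ converges, because $\log b_{t+1}-\log b_t=-2xr_t+O(r_t^2)$.

Suppose the limit is not strictly stable, that is, $N(0,W_\infty)\ge1$. On $r=0$ we have $N=2c-1-2x(1-x)b$, so $\partial_WN<0$ near the limit. For large $t$ and some constant $C_1$,
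$$\log N(r_t,W_t)\ge\log N(r_t,W_\infty)\ge C_1r_t-Cr_t^2 .$$
Summing shows that $|r_t|$ is bounded below, unless some $r_t=0$. This proves the second claim.

The map (10) is polynomial and its Jacobian is not identically zero, so it pulls null sets back to null sets. In particular, almost no orbit reaches $r=0$. Near $\mathcal I$ the outcome map is a submersion onto $\mathcal I$, since it is the identity there. So the preimage of a null subset of $\mathcal I$ is null. ∎

**Lemma 8.** *Under Assumption 1, (5) holds for $c\in\mathcal C$. It also holds for $c\in\mathcal P$, with $\nu$ the uniform measure on the attracting cycle.*

*Proof.* With $r=z-c$, invariance gives $\int2\log(1-r)\,d\nu=\int\log(f(z)/z)\,d\nu=0$. Hence $\lambda_2=\int\tau(r)\,d\nu>0$. The function
$$s\mapsto\frac{h_2}{\lambda_2}\int2\log(1-sr)\,d\nu+\frac{\log(1+cs)}{\log(1+c)}-1$$
is strictly concave on $(-1/c,1]$ and vanishes at $s=x$ and $s=1$. So it is negative for $s<x$.

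At $s=\kappa_j$ it equals $\lambda_jh_2/\lambda_2-h_j$. This proves (5) for all $j\ne-1$. Lemma 3 covers $j=-1$. ∎

*Proof of Theorem 2.* Take $x$ as in Lemma 5. For small $\delta$, let $\pi_\delta$ be the law of the outcome from $(a,b)=(z,\delta e^\ell)$ with $(z,\ell)\sim\mathfrak e$. By Lemma 7, this point lies in $\mathcal B$ almost surely, and $\pi_\delta$ is absolutely continuous on $\mathcal I$.

Let $\Phi=\phi(\beta_\infty)$, with $\phi$ continuous and $[0,1]$-valued. By (6), the coordinates of $G^Tp$ other than $u_1,u_2$ tend to $0$. Part 3 of Lemma 6 and continuity on $\mathcal B$ give $\mathbb E\,\Phi(G^Tp)\to\int\phi\,d\pi_\delta$. By part 2,
$$\lim_{\delta\to0}\ \sup_\phi\ \limsup_{L\to\infty}\Big|\int\Phi\rho_L-\int\phi\,d\pi_\delta\Big|=0 .$$
So $(\pi_\delta)$ is Cauchy in total variation, and its limit $\pi$ is absolutely continuous on $\mathcal I$. Moreover, $\int\Phi\rho_L\to\int\phi\,d\pi$ for every density $\rho$ on $I\times\mathbb R^m$.

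Lemma 2 extends this to densities on $(0,1+c)\times\mathbb R^m$, and Lemma 1 gives $\beta_\infty(\alpha\xi)\Rightarrow\pi$. Conditioned on any event of positive probability, $\xi$ still has a density. This gives the joint convergence. ∎

### A.5 Proof of Theorem 3

We first describe the passage near a cycle, for any map of the form (2) with affine $g_j$. Write $F^q(u)_j=u_jQ_j(u)$. Let $P$ be a fixed point of $F^q$ with support $S$, and suppose it is a hyperbolic sink within the coordinate subspace of $S$. For $j\notin S$, call $\Lambda_j=Q_j(P)$ the *multiplier* of $j$.

If $\Lambda_i>1$, the unstable curve of $P$ in the subspace of $S\cup\{i\}$ has Poincaré's entire parametrization $\psi$:
$$F^q(\psi(\zeta))=\psi(\Lambda_i\zeta),\qquad\psi(0)=P,\qquad\psi_i(\zeta)=\zeta+O(\zeta^2).$$
We call $\log\zeta$ modulo $\log\Lambda_i$ the *phase*.

**Lemma 9.** *Let $u^L\to u^\circ$ be a sequence of positive vectors, and suppose $F^{qt}u^\circ\to P$. Let $\mathcal D=\{j:u_j^\circ=0\}$, and assume $\Lambda_j<1$ for $j\notin S\cup\mathcal D$. Suppose that $i\in\mathcal D$, $\Lambda_i>1$, $t_L\to\infty$, and, for some $\epsilon_0>0$,*
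$$u_i^L\Lambda_i^{t_L}\to\zeta>0,\qquad u_j^L\max\{1,\Lambda_j\}^{t_L}\le e^{-\epsilon_0t_L}\quad(j\in\mathcal D\setminus\{i\}).$$
*Then $F^{qt_L}u^L\to\psi(C_0\zeta)$, where $C_0=\prod_{t\ge0}\big(Q_i(F^{qt}u^\circ)/\Lambda_i\big)$.*

*For $j\notin S$ with $\Lambda_j>0$, the ratio $(F^{qt_L}u^L)_j/(u_j^L\Lambda_j^{t_L})$ has a finite limit that depends only on $u^\circ$ and $\zeta$. It is positive unless $Q_j$ vanishes at some $F^{qt}u^\circ$ or some $\psi(\Lambda_i^{-k}C_0\zeta)$.*

*Proof.* Within the subspace $u_{\mathcal D}=0$, the point $P$ is a hyperbolic sink. For some $\theta<1$, large fixed $t_0,k_0$, and $t_0\le t\le t_L-k_0$, we claim
$$\|F^{qt}u^L-P\|\le C\big(\theta^t+\Lambda_i^{t-t_L}+e^{-\epsilon_0t_L/2}\big).\tag{11}$$
The sum of the right side over this range is small. So, as long as (11) holds, the product of the factors $Q_i/\Lambda_i$ since time $t_0$ stays in $[1/2,2]$, and $Q_j\le e^{\epsilon_0/2}\max\{1,\Lambda_j\}$. This bounds the coordinates in $\mathcal D$ by a multiple of the last two terms. The other coordinates obey a contraction forced by these. Thus (11) follows by induction.

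Along a subsequence, $F^{q(t_L-k)}u^L$ converges for every $k\ge0$. The limits form a backward orbit in the subspace of $S\cup\{i\}$ that tends to $P$, so they lie on the unstable curve.

By (11), $\prod_{t<t_L}\big(Q_j(F^{qt}u^L)/\Lambda_j\big)$ converges to the product along the forward orbit of $u^\circ$ times the product along this backward orbit. For $j=i$, this shows that the $k$-th point of the backward orbit has $i$-th coordinate $(1+o(1))\,C_0\zeta\Lambda_i^{-k}$. So that point is $\psi(\Lambda_i^{-k}C_0\zeta)$, whatever the subsequence. ∎

Now suppose Assumption 1 and $c\in\mathcal P$. Let $P$ lie on the attracting cycle, of period $q\ge2$. Put $\Lambda=\Lambda_2>1$, and let $\psi$ be the unstable curve of $P$ for (10).

For $\zeta>0$ we have $\psi(\zeta)\in\Delta$. Let $\Theta(\zeta)=\Theta(\Lambda\zeta)$ be its outcome. Each function $r\circ F^t\circ\psi$ is entire and nonzero at $0$. By Lemma 7, the open set $\mathcal U=\{\zeta>0:\psi(\zeta)\in\mathcal B\}$ therefore has countable complement, and $\Theta$ is analytic on it.

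The idea of excluding a connection by entire parametrizations is due to Ushiki (1980). His argument needs an invertible map, so we use a different one.

**Lemma 10.** *$\Theta$ is not constant on any interval of $\mathcal U$.*

*Proof.* Suppose $\Theta$ is constant on an interval, with limit point $u^*$. The points of $\mathbb C^2$ near $u^*$ that converge to $u^*$ form a smooth analytic disc, which $F$ contracts. By the identity theorem, $\psi$ maps an open subset of $\mathbb C$ into this disc.

**Step 1: uniformization.** The irreducible germs of analytic curves in $\mathbb C^2$ form a disconnected Riemann surface, with Puiseux parametrizations as charts. Every nonconstant holomorphic map from a connected Riemann surface to $\mathbb C^2$ lifts to it uniquely. The lifts of $\psi$ and of the disc lie in one component $\mathcal S$.

The map $F$ is nonconstant on $\mathcal S$, because $F^q\circ\psi$ is nonconstant. So it lifts to a holomorphic map $g:\mathcal S\to\mathcal S$, for which the germ of the disc at $u^*$ is an attracting fixed point.

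The surface $\mathcal S$ carries nonconstant holomorphic functions and receives a nonconstant map from $\mathbb C$. Its universal cover is therefore $\mathbb C$. Lifting, we obtain entire functions $\iota=(a,b)$ and $g$ with
$$\iota\circ g=F\circ\iota,\qquad g(0)=0,\qquad|g'(0)|<1,\qquad\iota(0)=u^*,\qquad P\in\iota(\mathbb C).$$
The map $g$ is not affine, since otherwise the orbit of $P$ would converge to $u^*$. The functions $b$ and $r=a+xb-c$ take different values at $P$ and $u^*$, so they are nonconstant. So is $a$, because $a\circ g=a(1-r)^2$ and $a(0)\ne0$.

**Step 2: growth.** Let $\mathsf M(R,\cdot)$ denote the maximum modulus on $|\zeta|=R$. Pólya's lemma (Hayman, 1964, Ch. 2) states that, for entire $\phi,g$ with $g(0)=0$,
$$\mathsf M(R,\phi\circ g)\ge\mathsf M\big(c_0\,\mathsf M(R/2,g),\ \phi\big),$$
with an absolute constant $c_0>0$. The function $\omega(t)=\log\max\{\mathsf M(e^t,a),\mathsf M(e^t,b)\}$ is convex and tends to infinity. Since $F$ is cubic, for large $t$,
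$$\omega\big(\log(c_0\mathsf M(e^t/2,g))\big)\le3\omega(t)+C .$$

If $g$ were transcendental, this would give $4\omega(t)-3\omega(0)\le\omega(4t)\le3\omega(t)+C$, which is false for large $t$. So $g$ is a polynomial of degree $e\ge2$. Then $\omega(3t/2)\le3\omega(t)+C$, so $\omega(t)=O(t^3)$, and $a,b$ have order zero.

Wiman's theorem (Boas, 1954, Ch. 3) states that a nonconstant entire function of order below $1/2$ has unbounded minimum modulus. Thus each set $\{|a|>R\}$ and $\{|b|>R\}$ contains arbitrarily large circles centered at $0$. Each is connected, since its components are unbounded by the maximum principle.

**Step 3: an escaping point.** Fix a large $R$. We claim that $|r|>R$ and $|a|>x^2|b|$ at some point.

Otherwise, every point satisfies $|r|\le R$ or $|a|\le x^2|b|$. For large $R'$, these closed conditions exclude each other on the connected set $\{|b|>R'\}$, so one of them holds on all of it.

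- In the first case, $r$ is bounded on large circles, hence constant.
- In the second case, $|r|$ is large on the set. So the set is $g$-invariant, and $|a/b|$ grows by a factor of at least $1/x$ at each step. Since it stays below $x^2$, we get $a\equiv0$.

Both are impossible, which proves the claim.

On the region $\{|r|>R,\ |a|>x^2|b|\}$ we have $|N|\ge(1-x)|r||a|-4|a|-1\ge2$, and $|a/b|$ again grows by a factor of at least $1/x$. So the region is invariant, and its orbits satisfy $|a|\to\infty$ and $b/a\to0$.

**Step 4: contradiction.** For large $R_0$, the set $V=\{|a|>R_0,\ |b|<|a|\}\subset\mathbb C^2$ is invariant, and $|a|$ at least doubles at each step. On $V$, the function
$$\Gamma=\lim_{t\to\infty}x^{-2t}\frac{b_t}{a_t}=\frac ba\prod_{t\ge0}\Big(1+\frac{1-x}{x(1-r_t)}\Big)^2$$
is holomorphic, with $\Gamma\circ F=x^2\Gamma$ and $\frac12|b/a|\le|\Gamma|\le2|b/a|$.

By Böttcher's theorem, $g$ is conjugate to $\zeta\mapsto\zeta^e$ near infinity. Enlarge $R_0$ so that $\{|a|>R_0\}$ lies in that neighborhood. Then each $\zeta\in\iota^{-1}(V)$ is a limit of other points $\zeta'$ with $g^t(\zeta')=g^t(\zeta)$ for some $t$. These points give the same value of $\Gamma\circ\iota$. Hence $\Gamma\circ\iota$ is locally constant on $\iota^{-1}(V)$.

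By Step 3, there is $\zeta_0\in\iota^{-1}(V)$ with $\Gamma_0=\Gamma(\iota(\zeta_0))$ satisfying $0<|\Gamma_0|<1/4$. The set where $\Gamma\circ\iota=\Gamma_0$ is open. It is also closed in $\{|a|>R_0\}$, because $|b/a|\le1/2$ on it. By connectedness it is all of $\{|a|>R_0\}$.

But $g(\zeta_0)$ lies in that set and gives the value $x^2\Gamma_0\ne\Gamma_0$. This is a contradiction. ∎

*Proof of Theorem 3.* Write $L=tA_1+\vartheta$, with $t\in\mathbb N$ and $\vartheta\in[0,A_1)$. Apply Lemma 9 with $P=0$ and $i=1$, along any sequence on which $\vartheta$ converges. The state at time $t$ converges to the point $\psi_0(\eta\xi_{+,1}^2e^{-\vartheta})\in(0,1+c)$ of the $u_1$-axis, where $\psi_0$ is a nonconstant entire function.

If $c<1$, this point converges to $\beta^*$, which is strictly stable. Continuity on $\mathcal B$ gives part 1.

Let $c\in\mathcal P$ and fix $\vartheta$. For almost every $\vartheta$, the point is attracted to the cycle and no factor vanishes on the way. Lemma 9 then gives, at time $t$,
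$$\log u_j=-t(A_1-A_j)+C_j(\vartheta)+o(1).$$
By Lemma 8, we can apply Lemma 9 again at the cycle, with $i=2$. The trajectory passes within $o(1)$ of $\psi(\zeta_t)$, with $\zeta_t$ in a fixed compact subset of $(0,\infty)$ and
$$\log\zeta_t\equiv C(\vartheta)-t(A_1-A_2)\pmod{\log\Lambda}.$$

The ratio $(A_1-A_2)/\log\Lambda$ is analytic in $x$ and tends to infinity as $x\to0$. So it is irrational for all but countably many $x$, and then the phases are equidistributed.

The outcome is continuous at $\psi(\zeta)$ for almost every phase. Hence its empirical law over $t$ converges to the law $\pi$ of $\Theta$ at a uniform phase. Integrating over $\vartheta$ gives part 2. By Lemma 10, the critical points of $\Theta$ are isolated in $\mathcal U$, so $\pi$ is absolutely continuous. ∎

*Proof of Corollary 1.* The case $c<1$ is part 1 of Theorem 3. For $c\in\mathcal C$, a limit in probability would be a function of $\xi$ that is independent of $\xi$. It would be constant, whereas $\pi$ has no atoms. For $c\in\mathcal P$, such a limit would make the averages in Theorem 3 concentrate at one point for each $\xi$, which is again impossible. Proposition 1 finishes the proof. ∎

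### A.6 Proof of Theorem 4

We build data on which a chaotic phase is followed by the periodic phase of A.5.

**The data.** By rescaling, take $\eta=n$. Fix $c'\in(1,\sqrt5-1)$ and $x\in(0,1/c')$. Take $\sigma>0$ small, numbers $\sigma>\sigma_5>\dots>\sigma_{n+1}$ close to $\sigma$, and $Z$ large. Define $(X,y)$ through its residuals:
$$\mathbf r_1=\tfrac{c-1/2}\sigma\beta_1+\beta_2-\tfrac{c'}\sigma(\beta_3+x\beta_4)-\sigma,\qquad \mathbf r_2=Z\beta_1-\tfrac1{2Z},$$
$$\mathbf r_3=Z(\beta_3+x\beta_4)-\tfrac{c'}Z,\qquad \mathbf r_{i-1}=\beta_i-\sigma_i\quad(5\le i\le n+1).$$
Then $c_1=c$ and (1) holds.

Rescale the coordinates $u$ so that $v_j=u_j-u_{-j}$ equals $Z^2\beta_j$ for $j=1,3,4$, and $\beta_j$ otherwise. As $Z\to\infty$, the coefficients of (2) converge to those of the *model system*
$$g_1=v_1-\tfrac12-(c-\tfrac12)(1-v_2/\sigma),\qquad g_2=v_2-\sigma,$$
$$g_3=v_3+xv_4-c'v_2/\sigma,\qquad g_4=xg_3,\qquad g_i=v_i-\sigma_i,$$
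with $g_j=0$ for $j>n+1$. For large $Z$, an open set of datasets with $c_1=c$ gives coefficients as close to the model as we wish. We describe the route of the model and check that it persists.

**The chaotic phase.** In the model, $\lambda_j=A_j>0$ for $j=2,5,\dots,n+1$. All other $\lambda_j$ are nonpositive, by Lemma 3 in the case $j=-1$. So (5) holds. It persists, because the $L^p$ density of $\nu$ makes $\lambda_j$ continuous in the coefficients.

On the plane of $(u_1,u_2)$, $u_2$ increases to $\sigma$, and $u_1'=f_{\tilde c}(u_1)$. Here $\tilde c=\frac12+(c-\frac12)(1-u_2/\sigma)$ decreases from $c$ to $1/2$ in steps of size $O(\sigma)$.

Choose $\epsilon_1>0$ with $4(1+\tilde c)^3/27\le1+\tilde c-2\epsilon_1$ for all $\tilde c\in[1/2,c]$. For small $\sigma$ and $\epsilon_2$, the bounds $\epsilon_2\le u_1\le1+\tilde c-\epsilon_1$ are preserved with room to spare. Every orbit satisfying them, with $0<u_2\le\sigma$, converges to the sink $(1/2,\sigma)$.

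In a nearby system, an orbit starting with $z\in I$ and small $u_2>0$ keeps these bounds until it reaches the compact part $\sigma/4\le u_2\le\sigma/2$. So it converges to the perturbed sink.

**The later phases.** In the model, at the exit time $T$, the levels $\ell_j/L$ are close to $0$ for $j=5,\dots,n+1$. They are $-1+o(1)$ for $j=3,4$, and at most $-1+o(1)$ for the remaining $j\ne1,2$, whose multipliers lie in $(0,1]$ from now on. Repeated use of Lemma 9 gives the following route.

1. The coordinates $5,\dots,n+1$ grow in turn. At every phase, each unstable curve leads to the next sink.
2. Coordinate $3$ grows. At almost every phase, its unstable curve leads to the attracting $2$-cycle of $f_{c'}$.
3. Coordinate $4$ grows, following (10) with $c'$ in place of $c$. At almost every phase, its unstable curve leads to an interpolator, described by $\Theta$.

These interpolators are strictly stable. Indeed, in the residuals $(\mathbf r_1,Z\mathbf r_2,Z\mathbf r_3,\mathbf r_4,\dots)$, the matrix $\mathcal M$ of the model is triangular, with diagonal $1-2\sigma,\ 0,\ -N,\ 1-2\sigma_i$.

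The order of growth is determined by strict inequalities, and the factors of the coordinates still to grow do not vanish along the route. The sinks, the cycle and their unstable curves depend continuously on the coefficients. In items 2 and 3, choose compact sets of good phases, each of probability at least $1-\epsilon/10$. For these phases the route persists in nearby systems, and the final value of $v_4$ is uniformly close to its value in the model.

By Lemma 10, this value has an atomless law in the model when the last phase is uniform. So, for systems close enough, there is $r_0>0$ such that the good last phases leading into any given ball of radius $r_0$ have probability at most $\epsilon/10$.

**The phases are uniform.** Fix such a dataset for which (4) holds; almost every one qualifies. By (4), we may start from $\rho_L$ for any $\rho$ we like.

Let $\Lambda_3$ and $\Lambda_4$ be the multipliers with which coordinates $3$ and $4$ grow in items 2 and 3. Choose $\rho$ on $I\times\mathbb R^m$ so that $\ell_3,\ell_4$ are uniform on intervals of lengths $\log\Lambda_3,\log\Lambda_4$, independently of each other and of the other coordinates. Choose $\delta$ so small that the error in part 2 of Lemma 6 is below $\epsilon/10$.

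Translations of $(\ell_3,\ell_4)$ commute with $G$ and do not affect $T$. So these two coordinates remain conditionally uniform at time $T$. Condition on the other initial coordinates, with part 1 of Lemma 6 in force. Pass to a subsequence along which the exit point and the phases in item 1 converge.

By the last assertion of Lemma 9, shifting $\ell_3$ shifts the phase in item 2 by the same amount, up to $o(1)$. For fixed $\ell_3$, the same is true of $\ell_4$ and the phase in item 3. Both phases are thus uniform along every such subsequence.

Consequently, in the limit, GD fails to reach an interpolator with probability at most $3\epsilon/10$. The outcome lies in any given ball of radius $r_0$ with probability at most $4\epsilon/10$. ∎

## B Proofs of Results in Section 3

*Proof of Proposition 1.* **Normal form.** Let $k=(1+c)/3$ be the critical point. Then $M-f(z)=(z-k)^2(4k-z)$. So $\theta(z)=(z-k)\sqrt{4k-z}$ conjugates $f$ to the even analytic map $t\mapsto\theta(M-t^2)$ of $[-\sqrt M,\sqrt M]$.

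With $v=4k-z>k$, the Schwarzian derivative of $\theta$ is
$$\frac3{8v^2}-\frac{2v+k}{2v(v-k)^2}<0 .$$
For $c<c_*$ we therefore have an analytic family of S-unimodal maps, that is, unimodal maps with negative Schwarzian derivative and a nondegenerate critical point.

**Periodic step-sizes.** Solving $f^2(z)=z$ in $(0,1+c)$ shows that the only possible $2$-cycle is $\{p,1/p\}$ with $p+1/p=1+c$. Its multiplier is $9-2(1+c)^2$, so it is attracting for $1<c<\sqrt5-1$.

For $c<1$ there is no $2$-cycle, and Coppel's theorem says that every orbit of such an interval map converges to a fixed point. The point $0$ is repelling and has no preimage in $(0,1+c)$. The point $c$ has multiplier $1-2c$. This gives the first half of part 2.

**Typical step-sizes.** Avila and Moreira (2003, Theorem A) prove the following. If an analytic family of S-unimodal maps contains one map with a hyperbolic attracting cycle, then almost every map in it either has such a cycle or is Collet–Eckmann. So $\mathcal P\cup\mathcal C$ has full measure.

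The second half of part 2, and part 3, are the standard properties of these two classes of S-unimodal maps. See Keller (1990), Nowicki and van Strien (1991), and de Melo and van Strien (1993, Ch. V).

**Positive measure.** We use Tsujii's (1993) form of Jakobson's theorem (see Avila and Moreira, 2003, Theorem 5.1), in the following special case. Suppose that in a smooth family of S-unimodal maps, an iterate of the critical point crosses a repelling fixed point with nonzero relative speed. Then that parameter is a density point of Collet–Eckmann parameters.

We have $f(z)-c=(z-c)(z^2-(c+2)z+1)$. So $\hat c=(c+2-\sqrt{c^2+4c})/2$ is a simple preimage of the repelling fixed point $c$. Also $f^2(k)=4k^5(3-4k^2)^2$.

At $c=1.35$ we have $f^2(k)>0.35>\hat c$. At $c=1.4$ we have $0.25<f^2(k)<0.26<\hat c$. On the interval between them,
$$\frac d{dc}f^2(k)=\frac{f^2(k)}3\Big(\frac5k-\frac{16k}{3-4k^2}\Big)<-1,\qquad \Big|\frac{d\hat c}{dc}\Big|=\frac{\hat c^2}{1-\hat c^2}<\frac18 .$$
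So $f^2(k)-\hat c$, and hence $f^3(k)-c$, has a simple zero in $(1.35,1.4)$. Removing the countably many algebraic parameters leaves $\mathcal C$ with positive measure. ∎
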